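# Training Neural Solvers for Convolution-type Equations: Samples versus Rounds of Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural solvers for an ill-conditioned system $Ax=y$ are trained on pairs $(x,Ax)$, and new pairs are often generated as training proceeds. We determine what this resampling is worth when $A$ is symmetric positive definite, is accessible only through such pairs, and has known spectral bounds of ratio $\kappa$. Suppose that $A$ is within a fixed factor $\beta>1$ of a convolution in the Loewner order. The goal is a correction step that contracts the energy error by a fixed factor for every right-hand side. With $R$ rounds of sampling, $\kappa^{1/(2^R-1)}$ pairs per round are sufficient and, in the worst case, necessary, up to factors logarithmic in the dimension and polynomial in $R$. The upper bound extends to every finite architecture, linear or not, that contains such a correction step. This extension costs a factor quadratic in the number of bits of the architecture and the logarithm of the dimension, and it does not bound the training time.

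## 1. Introduction

Iterative methods for a linear system $Ax=y$ slow down as the condition number of $A$ grows. Convolution-type integral equations are a standard example, since a smooth kernel and a small regularization weight produce many tiny eigenvalues. Hybrid solvers address this by training a neural operator to remove the error components that classical smoothers leave behind [7, 11, 20].

Chan and Li [7] developed such a solver for convolution-type equations and observed iteration counts that barely depend on the condition number. They bound the average error of a two-layer network trained on one fixed random sample, and they prove convergence under assumptions on the trained network. Their experiments use a different sampling procedure. Following [11], they repeatedly generate new pairs from the errors of the current solver. The mismatch between a fixed sample and the residuals met during iteration is also studied in [17]. This leaves two questions. How many pairs does it take to train a solver that converges for *every* right-hand side? Is resampling necessary, or can a well-chosen loss function replace it?

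Related questions have been studied for algorithms that access $A$ through matrix-vector products. Without structural assumptions, solving a positive definite system takes $\Omega(\sqrt\kappa)$ products [10]. A near-best approximation in the Frobenius norm from a family of $2^q$ matrices can be found with $O(q)$ non-adaptive products, or $\tilde O(\sqrt q)$ adaptive ones [1]. Such an approximation need not be a preconditioner, because it can ignore the small eigenvalues. Structured preconditioners can be recovered by continuation along $A+\mu I$, with a number of stages logarithmic in the condition number [12]. Trade-offs between rounds and measurements are known for low-rank recovery [13]. We know of no earlier trade-off of this kind for learning a solver.

Our contributions are as follows. In all of them, $A$ is positive definite, has known spectral bounds of ratio $\kappa$, and is seen only through training pairs.

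1. For $A$ within a constant factor of a convolution, we give an explicit algorithm that trains one linear Fourier-type layer in $R$ rounds, with $O(\kappa^{1/(2^R-1)}\log(2nR))$ pairs per round. Each round takes roughly a square root of the condition number.

2. We prove that this exponent is optimal for every $R$, whatever the network, loss function and optimizer. Thus, up to logarithms, a fixed sample needs order $\kappa$ pairs in the worst case, two rounds need $\kappa^{1/3}$, and three need $\kappa^{1/7}$.

3. We attain the same exponent for any architecture of $2^q$ possibly nonlinear maps that contains a good solver, with an overhead quadratic in $q+\log(2nR)$. This result counts samples, not computation. Even for architectures with only $2n$ members, its exponent cannot be improved by more than the gain from one extra round.

4. For $n\le\kappa$ and a polylogarithmic budget of at least $(\log\kappa)^4$ pairs per round, we show that the worst-case number of rounds is $\log_2(\log\kappa/\log\log\kappa)+O(1)$.

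## 2. Preliminaries

Throughout, $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD). We write $\|x\|_A^2=x^\top Ax$ and $\langle Y,Z\rangle=\operatorname{tr}(Y^\top Z)$. For $\beta\ge1$,
$$A\sim_\beta G\quad\text{means}\quad \beta^{-1}G\preceq A\preceq\beta G .$$
The letters $C,c$ denote positive absolute constants unless a dependence is stated.

### 2.1. Convolution-type equations and multipliers

The motivating problem is the discretization of
$$\alpha\,\mathcal R(u)(z)+\int_\Omega\mathcal K(z-z')u(z')\,dz'=f(z),$$
where $\mathcal R$ is a regularization operator. Fix an orthonormal basis of $\mathbb R^n$. A *multiplier* is an SPD matrix that is diagonal in this basis. We use coordinates in this basis throughout.

For the cosine basis, multipliers are symmetric convolutions with reflecting boundary conditions [14]. As an example, take these boundary conditions and a positive semidefinite blur. Let $\mathcal R$ be a diffusion whose variable coefficient lies in $[1/2,3/2]$, the range used in [7]. Then $A\sim_2G$, where $G$ is the multiplier obtained by setting the coefficient to $1$.

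### 2.2. Correctors

The following conditions are of the kind used for nonlinear preconditioners in [2].

**Definition 2.1.** A map $\mathcal N:\mathbb R^n\to\mathbb R^n$ is a *$\beta$-corrector* for $A$ if, for all $r$,
$$r^\top\mathcal N(r)\ge\beta^{-1}\|r\|_{A^{-1}}^2,\qquad \|\mathcal N(r)\|_A\le\beta\|r\|_{A^{-1}} .$$

No linearity or continuity is assumed. By the Cauchy–Schwarz inequality, a $\beta$-corrector satisfies
$$\beta^{-1}r^\top A^{-1}r\le r^\top\mathcal N(r)\le\beta\, r^\top A^{-1}r. \tag{2.1}$$

**Lemma 2.2.**

1. If $\mathcal N$ is a $\beta$-corrector for $A$, then for all $x,y$ the step $x\leftarrow x+\beta^{-3}\mathcal N(y-Ax)$ multiplies $\|x-A^{-1}y\|_A^2$ by at most $1-\beta^{-4}$.
2. If $\mathcal N$ is a $\beta$-corrector for $G$ and $A\sim_{\beta'}G$, then $\mathcal N$ is a $\beta\beta'$-corrector for $A$. In particular, $G^{-1}$ is a $\beta'$-corrector for $A$.
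3. If $\mathcal N$ is a $\beta$-corrector for both $A$ and $G$, then $A\sim_{\beta^2}G$.
4. Let $0\le\rho<1$. If $\|e-\mathcal N(Ae)\|_A\le\rho\|e\|_A$ for all $e$, then $\mathcal N$ is a $(1-\rho)^{-1}$-corrector. If instead
$$\|(I-wA)(e-\mathcal N(Ae))\|_A\le\rho\|e\|_A\quad\text{for all }e,$$
where $0<w\|A\|_2\le\frac12$, then $\mathcal N+3wI$ is a $\max\{5,(1-\rho)^{-1}\}$-corrector.

The proof is in Appendix B.1. By parts 1 and 4, correctors are the same, up to damping, as uniformly contracting correction steps. Part 4 also covers hybrid methods in which the network contracts only together with a Richardson smoothing step.

### 2.3. Training in rounds

An *$(R,N)$-learner* is a randomized algorithm that knows numbers $a>0$ and $\kappa\ge1$ with
$$aI\preceq A\preceq\kappa aI,$$
and knows the constant $\beta$ in the hypotheses below. In each of $R$ rounds it chooses at most $N$ vectors $x$, using all earlier information, and then receives the products $Ax$. It has no other access to $A$.

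Training on a fixed sample is the case $R=1$. If data are generated by running a solver, each sequential multiplication by $A$ counts as a round.

## 3. A training method based on resampling

### 3.1. One round

Before round $j$, the learner holds an SPD matrix $M_j$ and a number $\kappa_j$ with
$$M_j\preceq A\preceq\kappa_jM_j. \tag{3.1}$$
Initially $M_1=aI$ and $\kappa_1=\kappa$. Put $B=M_j^{-1/2}AM_j^{-1/2}$, so that $I\preceq B\preceq\kappa_jI$. The learner draws independent standard Gaussian vectors $g_1,\dots,g_m$ and requests the products $Ax_i$ for $x_i=M_j^{-1/2}g_i$. These give $h_i=Bg_i$.

The natural estimate of $v^\top Bv$ is
$$\zeta(v)=\frac1m\sum_{i=1}^m(v^\top h_i)(v^\top g_i).$$
Its relative variance can be of order $\kappa_j/m$. By contrast, $v^\top B^2v$ can be estimated by a sum of squares, whose relative variance does not depend on $\kappa_j$. We therefore estimate a surrogate for $B$. For $0<s\le1$ and $Y\succeq0$, let
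$$L=I+\kappa_j^{-1}B^2+sB,\qquad \xi(Y)=\operatorname{tr}Y+\frac1m\sum_{i=1}^m\big(\kappa_j^{-1}h_i^\top Yh_i+s\,h_i^\top Yg_i\big). \tag{3.2}$$

**Lemma 3.1.** We have $sB\preceq L\preceq3B$. For fixed $Y\succeq0$ and fixed $v$,
$$\Pr\Big[|\xi(Y)-\langle Y,L\rangle|>\tfrac12\langle Y,L\rangle\Big]\le2e^{-cm/(1+s^2\kappa_j)},$$
$$\Pr\Big[|\zeta(v)-v^\top Bv|>\tfrac13v^\top Bv\Big]\le2e^{-cm/\kappa_j}.$$

The proof is in Appendix B.2. With $m$ pairs we can take $s$ of order $\sqrt{m/\kappa_j}$. The surrogate then determines $B$ up to a factor of order $\sqrt{\kappa_j/m}$.

### 3.2. Training a multiplier

Let $e_k$ denote the $k$th basis vector.

**Algorithm 1.** Set $\theta=\kappa^{1/(2^R-1)}$ and $b=12\beta^4$. For $j=1,\dots,R$:

1. Obtain $m$ pairs as in Section 3.1.
2. If $j<R$, set
$$s=\min\{1,\,b\sqrt{\theta/\kappa_j}\},\qquad\kappa_{j+1}=b/s, \tag{3.3}$$
and $M_{j+1}=(6\beta^2)^{-1}M_j\operatorname{diag}\big(\xi(e_ke_k^\top)\big)_k$.
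3. If $j=R$, return the inverse of $M_R\operatorname{diag}\big(\zeta(e_k)\big)_k$.

The algorithm reports failure if a diagonal entry is not positive. With a fast transform, it spends $O(n\log n)$ operations per pair in addition to the product with $A$. The last step is a stochastic diagonal estimator of the type in [4]. Its target is the analogue, in the chosen basis, of the optimal circulant preconditioner [8].

### 3.3. Training a general architecture

For a general architecture there is no common eigenbasis, and estimates of individual values $\langle Y,L\rangle$ do not provide a matrix close to $L$. One could select a candidate by pairwise tests. This squares the uncertainty and so cancels the square root just gained. The next lemma avoids that loss by combining the candidates.

**Lemma 3.2.** Let $\mathcal G$ be a known set of at most $2^q$ SPD matrices, and let $S\ge1$ be known. Let $L$ be an unknown SPD matrix such that $L\preceq G^*\preceq SL$ for some $G^*\in\mathcal G$. Suppose an oracle accepts a list of at most $2^q$ matrices $Y\succeq0$ and returns each $\langle Y,L\rangle$ within a factor $2$. Then $2T$ calls, where $T=\lceil q+\log_2(2n)\rceil$, suffice to find a matrix $M$ with
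$$M\preceq G^*\preceq64SM .$$

The proof is in Appendix B.4. It uses matrix exponential weights [16], full multiplicative steps followed by averaging as in [9], and an inequality for the matrix geometric mean [18]. The idea of improving on pairwise selection by leaving the candidate set is known from density estimation [6].

## 4. Analysis of the method

### 4.1. Upper bounds

**Theorem 4.1.** Let $R\ge1$ and $0<\epsilon<1$. Suppose $aI\preceq A\preceq\kappa aI$ and $A\sim_\beta G$ for some unknown multiplier $G$. If
$$m\ge C\beta^8\,\kappa^{1/(2^R-1)}\log(2nR/\epsilon),$$
then Algorithm 1 returns a $2\beta^2$-corrector for $A$ with probability at least $1-\epsilon$.

**Theorem 4.2.** Let $R\ge1$ and $0<\epsilon<1$, and let $\mathcal F$ be a set of at most $2^q$ maps $\mathbb R^n\to\mathbb R^n$. There is an $(R,N)$-learner with
$$N\le C\beta^{16}\,\kappa^{1/(2^R-1)}\big(q+\log(2nR/\epsilon)\big)^2$$
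that has the following property. If $aI\preceq A\preceq\kappa aI$ and $\mathcal F$ contains a $\beta$-corrector for $A$, then with probability at least $1-\epsilon$ the learner returns a member of $\mathcal F$ that is a $2\beta^7$-corrector for $A$.

The proofs are in Appendices B.3 and B.5. Any network whose weights occupy $q$ bits defines such a set $\mathcal F$. By Lemma 2.2, the damped iteration with the selected network converges for all right-hand sides, at a rate independent of $n$ and $\kappa$. The learner in Theorem 4.2 searches the whole architecture, and no bound on its running time is claimed.

### 4.2. Lower bounds

We prove the lower bounds for an easier task, which is to estimate the single number
$$\chi(A)=\mathbf 1^\top A^{-1}\mathbf 1 .$$
Here $\mathbf 1$ is the sum of the basis vectors. By (2.1), a $\Gamma$-corrector gives $\chi(A)$ within a factor $\Gamma$. A solution of $Ax=\mathbf 1$ with relative energy error at most $\frac12$ gives it within a factor $2$.

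**Theorem 4.3.** For all $\beta>1$ and $\Gamma\ge1$ there is $c=c(\beta,\Gamma)>0$ such that the following holds for all integers $R,N\ge1$.

1. If $N\le cR^{-6}\kappa^{1/(2^R-1)}$, there is a dimension $n\le\kappa$ in which no $(R,N)$-learner estimates $\chi(A)$ within a factor $\Gamma$, with probability at least $2/3$, for every $A$ satisfying
$$\tfrac12I\preceq A\preceq\tfrac\kappa2I,\qquad A\sim_\beta G\ \text{ for some multiplier }G .$$
2. If $N\le cR^{-6}\kappa^{1/(2^{R+1}-1)}$, the same conclusion holds with $G$ restricted to a suitable known list of $2n$ multipliers.

The proof is in Appendix B.6. Part 1 matches the exponent of Theorem 4.1 for every $R$. Part 2 matches the exponent of Theorem 4.2 to within one round, with $q\le1+\log_2\kappa$.

**Remark 4.4.** The assumption $\beta>1$ is needed, because one pair determines an exact multiplier. Under any fixed relative perturbation, a fixed sample needs $\Omega(\kappa)$ pairs in the worst case. This includes training with any preconditioned loss built from the pairs and the stated prior information. The hard matrices are random perturbations of convolutions. We do not claim that the particular test problems of [7] are hard.

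**Corollary 4.5.** Fix $\beta>1$ and $t\ge4$, and allow $\lfloor(\log\kappa)^t\rfloor$ pairs per round. Consider dimensions $n\le\kappa$, either under the hypothesis of Theorem 4.1 or under that of Theorem 4.2 with $q\le1+\log_2\kappa$. In both settings, the worst-case number of rounds needed to find a $2\beta^7$-corrector with probability $2/3$ is
$$\log_2\frac{\log\kappa}{\log\log\kappa}+O(1)\qquad(\kappa\to\infty).$$

*Proof.* Take the least $R$ with $2^R-1\ge\log\kappa/\log\log\kappa$. Then $\kappa^{1/(2^R-1)}\le\log\kappa$, so both upper bounds use $O(\log^3\kappa)$ pairs per round.

Conversely, suppose that $R\le\log_2\log\kappa$ rounds suffice. Theorem 4.3(2) applies to both settings and gives $(\log\kappa)^t>cR^{-6}\kappa^{1/(2^{R+1}-1)}$. Taking logarithms yields $2^R=\Omega(\log\kappa/\log\log\kappa)$. ∎

## 5. Conclusion and future works

For operators that are spectrally equivalent to a convolution and are seen only through products, we found the exact power of the condition number that training needs with any number of sampling rounds. A change of loss function cannot replace resampling in this model, but very few rounds are enough. The same upper exponent holds for every finite architecture that contains a corrector.

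Three questions remain open. We have not analyzed the gradient-based procedure of [7], and it would be useful to know how close it comes to these bounds. Theorem 4.2 lacks an efficient implementation for deep networks. Finally, for architectures with very few bits, our upper and lower exponents differ by one round.

## Appendix A. Concentration and matrix inequalities

The Hanson–Wright inequality [15, Theorem 1.1], applied to a block diagonal matrix, gives the following. If $g_1,\dots,g_m$ are independent standard Gaussian vectors, $\|F\|_F\le f$ and $0<u\le1$, then
$$\Pr\Big[\Big|\frac1m\sum_ig_i^\top Fg_i-\operatorname{tr}F\Big|>uf\Big]\le2e^{-cmu^2}. \tag{A.1}$$

Let $Z$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent centered Gaussians with variances $v_{kl}$. By [3, Theorem 1.1],
$$\mathbb E\|Z\|_2\le C\Big(\max_k\sum_lv_{kl}\Big)^{1/2}+C\Big(\max_{k,l}v_{kl}\,\log n\Big)^{1/2}. \tag{A.2}$$

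We also use the Golden–Thompson inequality $\operatorname{tr}e^{H+H'}\le\operatorname{tr}(e^He^{H'})$ for symmetric $H,H'$.

The *geometric mean* of SPD matrices $X_1,\dots,X_T$ is the unique SPD solution $X$ of
$$\sum_t\log(X^{-1/2}X_tX^{-1/2})=0; \tag{A.3}$$
see [5, Chapter 6]. It commutes with inversion and with congruence by an invertible matrix. The next inequality is due to Yamazaki [18], and we include a short proof.

**Lemma A.1.** If $\mu I\preceq\frac1T\sum_t\log X_t\preceq\mu'I$, then the geometric mean satisfies $e^\mu I\preceq X\preceq e^{\mu'}I$.

*Proof.* Let $v$ be a unit eigenvector for the largest eigenvalue $\lambda$ of $X$, and put $F=(X/\lambda)^{-1/2}$. Then $Fv=v$ and $F^{-2}\preceq I$. For $z>0$,
$$v^\top(FX_tF+zI)^{-1}v=v^\top(X_t+zF^{-2})^{-1}v\ge v^\top(X_t+zI)^{-1}v .$$
The formula $\log Y=\int_0^\infty\big((1+z)^{-1}I-(Y+zI)^{-1}\big)\,dz$ now gives $v^\top\log(FX_tF)v\le v^\top(\log X_t)v$. Summing over $t$ and using (A.3) yields $T\log\lambda\le T\mu'$. The lower bound follows by applying this to the inverses. ∎

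## Appendix B. Proofs

### B.1. Proof of Lemma 2.2

Write $r=Ae$, so that $\|r\|_{A^{-1}}=\|e\|_A$. Part 1 follows from
$$\|e-\beta^{-3}\mathcal N(r)\|_A^2\le(1-2\beta^{-4}+\beta^{-4})\|e\|_A^2 .$$
Part 2 follows by comparing the norms defined by $A$ and $G$. For part 3, apply (2.1) to both matrices to get $A^{-1}\sim_{\beta^2}G^{-1}$, and invert.

For part 4, put $d=e-\mathcal N(r)$. In the first case, $r^\top d\le\rho\|e\|_A^2$ and $\|\mathcal N(r)\|_A\le(1+\rho)\|e\|_A$, which suffices.

In the second case, the inequality $(1-z)^{-2}\le1+6z$ on $[0,\frac12]$ gives
$$\|(I-wA)^{-1}e\|_A^2\le\|e\|_A^2+6w\|r\|_2^2 .$$
Therefore
$$r^\top d\le\|(I-wA)^{-1}e\|_A\,\|(I-wA)d\|_A\le\rho\|e\|_A^2+3w\|r\|_2^2,$$
so $r^\top(\mathcal N(r)+3wr)\ge(1-\rho)\|e\|_A^2$. Also $\|d\|_A\le2\|e\|_A$ and $\|3wr\|_A\le\frac32\|e\|_A$. Hence $\|\mathcal N(r)+3wr\|_A\le5\|e\|_A$. ∎

### B.2. Proof of Lemma 3.1

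Each of the three terms of $L$ lies between $0$ and $B$, and one of them is $sB$. This proves the first claim.

Let $\ell=\langle Y,L\rangle$ and $F=\kappa_j^{-1}BYB+sBY$. Then $\xi(Y)-\ell=\frac1m\sum_ig_i^\top Fg_i-\operatorname{tr}F$. Moreover,
$$\|BYB\|_F\le\operatorname{tr}(BYB)\le\kappa_j\ell,\qquad\|BY\|_F\le\sqrt{\operatorname{tr}(BYB)\operatorname{tr}Y}\le\sqrt{\kappa_j}\,\ell .$$
Apply (A.1) with $f=(1+s\sqrt{\kappa_j})\ell$ and $u=1/(2+2s\sqrt{\kappa_j})$.

For $\zeta(v)$, take $F=Bvv^\top$. Then $\|F\|_F=\|Bv\|_2\|v\|_2\le\sqrt{\kappa_j}\,v^\top Bv$. Apply (A.1) with $u=1/(3\sqrt{\kappa_j})$. ∎

### B.3. Proof of Theorem 4.1

For any $b\ge1$, rule (3.3) gives $\kappa_{j+1}=\max\{b,\sqrt{\kappa_j/\theta}\}$. By induction, $\kappa_j\le\max\{b,\theta^{2^{R-j+1}-1}\}$. Hence
$$s^2\kappa_j\le b^2\theta\quad(j<R),\qquad\kappa_R\le b\theta. \tag{B.1}$$
By Lemma 3.1, in any round that starts with (3.1), all $n$ estimates have the stated accuracy except with conditional probability $\epsilon/R$. It therefore suffices to show that accurate estimates preserve (3.1) and give a correct output.

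The matrix $\tilde G=M_j^{-1/2}GM_j^{-1/2}$ is diagonal, and $B\sim_\beta\tilde G$. Put $\Xi=\operatorname{diag}(\xi(e_ke_k^\top))_k$. Then $\frac s2B_{kk}\le\Xi_{kk}\le6B_{kk}$, so
$$\frac{s}{2\beta}\tilde G\preceq\Xi\preceq6\beta\tilde G,\qquad\text{and hence}\qquad\frac{\Xi}{6\beta^2}\preceq B\preceq\frac{2\beta^2}{s}\,\Xi .$$
This is (3.1) for round $j+1$, with $\kappa_{j+1}=12\beta^4/s$.

In the last round, $\operatorname{diag}(\zeta(e_k))_k\sim_{2\beta}\tilde G\sim_\beta B$. Lemma 2.2(2) finishes the proof. ∎

### B.4. Proof of Lemma 3.2

We keep a set of active candidates, initially $\mathcal G$. Each candidate has a symmetric matrix $H_G$, initially $0$. Define
$$Y_G=G^{-1/2}e^{H_G}G^{-1/2},\qquad Z_G=G^{1/2}e^{-H_G}G^{1/2},$$
$$\phi_G=\operatorname{tr}e^{H_G}=\langle Y_G,G\rangle,\qquad\psi_G=\operatorname{tr}e^{-H_G}=\langle Z_G,G^{-1}\rangle .$$
For $t=1,\dots,T$, perform the following four steps.

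*Step 1.* Call the oracle on the matrices $Y_G$, and discard $G$ if the answer exceeds $2\phi_G$. Since $L\preceq G^*$, the candidate $G^*$ survives. Every survivor satisfies $\langle Y_G,L\rangle\le4\phi_G$. With sums over the survivors, put
$$\phi=\sum\phi_G,\qquad\psi=\sum\psi_G,\qquad\Pi=\phi^{-1}\sum Y_G .$$
Then $\langle\Pi,L\rangle\le4$.

*Step 2.* Let $P_t$ minimize
$$\langle\Pi,P\rangle+\sum_G\frac{\psi_G}{\psi}\log\langle Z_G,P^{-1}\rangle$$
over SPD matrices $P$. Since $\Pi$ and all $Z_G$ are positive definite, the objective is at least $c_1\|P\|_2+\log\|P^{-1}\|_2-c_2$ for some $c_1,c_2>0$. Together with $\|P^{-1}\|_2\ge1/\|P\|_2$, this shows that the sublevel sets are compact. So a minimizer exists.

Put $\sigma_G=\langle Z_G,P_t^{-1}\rangle$ and $U_G=P_t^{-1}Z_GP_t^{-1}$. Stationarity gives
$$\Pi=\sum_G\frac{\psi_G}{\psi\,\sigma_G}\,U_G. \tag{B.2}$$
Pairing (B.2) with $P_t$ gives $\langle\Pi,P_t\rangle=1$, that is,
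$$\sum_G\langle Y_G,P_t\rangle=\phi. \tag{B.3}$$

*Step 3.* Call the oracle on the matrices $U_G$, and discard $G$ if the answer is below $\langle U_G,G\rangle/(2S)$. Since $G^*\preceq SL$, the candidate $G^*$ survives. The Cauchy–Schwarz inequality gives
$$\sigma_G^2\le\|G^{1/2}P_t^{-1}Z_G^{1/2}\|_F^2\,\|G^{-1/2}Z_G^{1/2}\|_F^2=\langle U_G,G\rangle\,\psi_G .$$
So every survivor satisfies $\langle U_G,L\rangle\ge\sigma_G^2/(4S\psi_G)$. Pair (B.2) with $L$ and drop the discarded terms, which are nonnegative. This yields
$$\sum_{G\text{ surviving}}\sigma_G\le16S\psi. \tag{B.4}$$

*Step 4.* For each survivor, add $\log(G^{-1/2}P_tG^{-1/2})$ to $H_G$.

By the Golden–Thompson inequality, the new $\phi_G$ is at most $\langle Y_G,P_t\rangle$, and the new $\psi_G$ is at most $\sigma_G$. By (B.3), the sum of $\phi_G$ over active candidates never increases. By (B.4), the sum of $\psi_G$ grows by a factor of at most $16S$ per iteration. Both sums start at most $n2^q\le2^T$. Since $G^*$ remains active, at the end
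$$-\log(32S)\,I\preceq\frac1T\sum_t\log\big(G^{*-1/2}P_tG^{*-1/2}\big)\preceq(\log2)\,I .$$

Let $P$ be the geometric mean of $P_1,\dots,P_T$. Computing it does not require knowing $G^*$. By congruence invariance and Lemma A.1, $G^*/(32S)\preceq P\preceq2G^*$. Take $M=P/2$. ∎

### B.5. Proof of Theorem 4.2

Before sampling, consider each $\mathcal N\in\mathcal F$ that is a $\beta$-corrector for at least one SPD matrix, and fix such a matrix $G_{\mathcal N}$. By hypothesis and Lemma 2.2(3), one of these matrices is $\sim_{\beta^2}A$. In round $j$, let $\mathcal G$ be the set of matrices $M_j^{-1/2}G_{\mathcal N}M_j^{-1/2}$. It contains some $G^*\sim_{\beta^2}B$.

Use rule (3.3) with $\theta=\kappa^{1/(2^R-1)}$ and $b=192\beta^8$, so that (B.1) holds. Let $T$ be as in Lemma 3.2, and put
$$m=\big\lceil Cb^2\theta\,(q+\log(2nR/\epsilon))\big\rceil .$$

*Rounds $j<R$.* Request $2T$ independent groups of $m$ pairs, all at once. Let $L$ be as in (3.2), and put $L'=L/(3\beta^2)$. By Lemma 3.1,
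$$L'\preceq G^*\preceq SL',\qquad S=3\beta^4/s .$$
Run Lemma 3.2 for $L'$. Answer each oracle call by $\xi(Y)/(3\beta^2)$, computed from a group not used before. The matrices $Y$ are independent of that group, so Lemma 3.1 applies. If all answers are accurate, we obtain $M$ with
$$\beta^{-2}M\preceq B\preceq64S\beta^2M .$$
Then $M_{j+1}=\beta^{-2}M_j^{1/2}MM_j^{1/2}$ satisfies (3.1) with $\kappa_{j+1}=64S\beta^4=b/s$.

*Round $R$.* We use pairwise tests, as in minimum-distance estimation [19]. For each ordered pair $G,G'\in\mathcal G$, choose a test vector $v\ne0$ maximizing $v^\top Gv/v^\top G'v$. Request $m$ pairs. Accept $G$ if every test vector satisfies
$$\tfrac34\beta^{-2}\zeta(v)\le v^\top Gv\le\tfrac32\beta^2\zeta(v).$$
If all $\zeta(v)$ are accurate, then $G^*$ is accepted. The quadratic forms of two accepted matrices differ by a factor of at most $2\beta^4$ on all test vectors. By the choice of these vectors, the same holds on all vectors. Thus every accepted $G$ satisfies $G\sim_{2\beta^6}B$. Return a network associated with an accepted $G$. By Lemma 2.2(2), it is a $2\beta^7$-corrector for $A$.

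At most $2TR\,2^q+4^q$ estimates are made. By Lemma 3.1, (B.1) and a union bound over the first inaccurate estimate, all are accurate with probability at least $1-\epsilon$. Each round uses at most $2Tm$ pairs. ∎

### B.6. Proof of Theorem 4.3

The idea is to hide one small eigenvalue behind $R$ scales of noise, so that each round uncovers only one scale. We first isolate the information-theoretic step. For an index set $V$, we write $X_V$ for the rows of $X$ indexed by $V$.

**Lemma B.1.** Let $A^*,A^{(1)},\dots,A^{(R+1)}$ be random symmetric matrices, and let $V_j\subset J_j$, for $1\le j\le R$, be random index sets. Let $D$ be an integer and $\tau_j>0$. Assume the following for each $j\le R$.

(a) Given $A^{(j)}$ and $J_j$, the set $V_j$ is uniform over the $D$ parts of a partition determined by $J_j$.

(b) The matrix $\Delta_j=A^{(j+1)}-A^*$ vanishes outside $V_j\times V_j$. There is a $\sigma$-field $\mathcal H_j$ that determines $\Delta_j$ and all the index sets. Given $\mathcal H_j$, the entries of $A^*$ on and above the diagonal are independent, possibly degenerate Gaussians. Those in $(J_j\times J_j)\setminus(V_j\times V_j)$ have standard deviation $\tau_j$.

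Then the outputs of any $(R,N)$-learner on $A^*$ and on $A^{(R+1)}$ have total variation distance at most
$$\sum_{j=1}^R\Big(\frac{2RN}{D}+\frac{\mathbb E\|\Delta_j\|_2}{\tau_j}\Big).$$

*Proof.* Fix the learner's random seed. Let $\mathcal T_j$ consist of all the index sets and the answers from the first $j$ rounds. Let $d_j$ be the total variation distance between the laws of $\mathcal T_j$ on inputs $A^*$ and $A^{(j+1)}$. Then $d_0=0$. Fix $j\ge1$, and write $V=V_j$, $J=J_j$ and $O=J\setminus V$. Let $\Delta$ be the $V\times V$ block of $\Delta_j$.

*The queries rarely isolate $V$.* Let the columns of $X$ be all queries from the first $j$ rounds. They are determined by $\mathcal T_{j-1}$. Let $Q$ be an orthonormal basis of the column space of $X_J$. Call $X$ *good* if $\|Q_V\|_F^2\le\frac12$.

On input $A^{(j)}$, the matrix $X$ is a function of $A^{(j)}$, and $\|Q\|_F^2\le RN$. By (a) and Markov's inequality, $X$ fails to be good with probability at most $2RN/D$. On input $A^*$, this probability is therefore at most $d_{j-1}+2RN/D$.

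*Noise can imitate $\Delta_j$ on good queries.* If $X$ is good, then $Q_O^\top Q_O\succeq\frac12I$. Put $\Phi=Q_VQ_O^{+}$, where $Q_O^+$ is the pseudoinverse. Then $X_V=\Phi X_O$ and $\|\Phi\|_F\le1$. In the block order $(O,V)$, define
$$E=\begin{pmatrix}-\Phi^\top\Delta\Phi&\Phi^\top\Delta\\ \Delta\Phi&0\end{pmatrix},$$
extended by zero outside $J\times J$. Then
$$EX=\Delta_jX,\qquad\|E\|_F\le\sqrt3\,\|\Delta\|_2. \tag{B.5}$$
Call a set of queries *masked* if (B.5) holds for some symmetric $E$ supported on $(J\times J)\setminus(V\times V)$. Good sets are masked, and subsets of masked sets are masked.

*Masked queries carry little information.* Condition on $\mathcal H_j$. Run the learner for $j$ rounds, but stop it just before any round that would make its accumulated queries unmasked. Write $A^*$ as a fixed matrix $\bar A$ plus a linear function of a standard Gaussian vector $g$, with one coordinate for each random entry on or above the diagonal.

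Every observed scalar is a linear functional $f$ of the input. On $A^*$ it equals $f(\bar A)+a_f^\top g$ for some vector $a_f$. On $A^{(j+1)}$ it has the additional term $f(\Delta_j)$. By (B.5), along each stopped transcript there is a vector $z$ with
$$\|z\|_2\le\sqrt3\,\|\Delta\|_2/\tau_j,\qquad f(\Delta_j)=a_f^\top z\quad\text{for all observed }f .$$
The last identity extends to linear combinations of the observed functionals.

Reveal the scalars one at a time. Apply Gram–Schmidt to the functionals, so that the vectors $a_f$ are orthonormal or zero. If $a_f=0$, then $f(\Delta_j)=0$, and the observation is the same constant for both inputs. Otherwise, given the past, the observation is Gaussian with variance $1$ for both inputs, and the two means differ by $f(\Delta_j)$.

Bessel's inequality gives $\sum_ff(\Delta_j)^2\le\|z\|_2^2$ along every transcript. By the chain rule, the Kullback–Leibler divergence between the stopped transcripts is at most $\frac32\|\Delta\|_2^2/\tau_j^2$. By Pinsker's inequality, their total variation distance is at most $\|\Delta\|_2/\tau_j$.

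Couple the stopped transcripts optimally. If they agree and no stop occurred, then the full transcripts of $j$ rounds agree. A stop on input $A^*$ implies that $X$ is not good. Averaging over $\mathcal H_j$ gives
$$d_j\le d_{j-1}+2RN/D+\mathbb E\|\Delta_j\|_2/\tau_j .$$
Sum over $j$ and average over the seed. ∎

**Parameters.** Put
$$\eta=\min\{\tfrac12,\,1-\beta^{-1}\},\quad\Lambda=7\Gamma^2,\quad D=40R^2N,\quad n=D^R,\quad\gamma=C_0R/\eta,$$
where $C_0\ge40$ is a large absolute constant. In both constructions below, $J_j$ has a deterministic size $n_j\ge D$. Define $\lambda_{R+1}=\Lambda$ and $\tau_{R+1}=0$. For $j=R,\dots,1$, define
$$\tau_j=\gamma\lambda_{j+1},\qquad\lambda_j=\gamma^2n_j\tau_j^2=\gamma^4n_j\lambda_{j+1}^2. \tag{B.6}$$
In particular, $\lambda_j\ge2D\lambda_{j+1}$ and $\tau_j\le\lambda_j$.

Each construction has the form $A^*=G+W$. The matrix $G$ is diagonal, with entry $1$ at a random index $i^*$ and all other entries in $\{\lambda_1,\dots,\lambda_R\}$. Given $G$, the matrix $W$ is symmetric with independent centered Gaussian entries, and $W_{i^*i^*}=0$. The matrix $A^{(R+1)}$ equals $G'+W$, where $G'$ is $G$ with the entry at $i^*$ changed to $\Lambda$.

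For each construction we verify (a), (b) and the bounds
$$\mathbb E\|G^{-1/2}WG^{-1/2}\|_2\le\frac\eta{20},\qquad\sum_{k\ne i^*}\frac1{G_{kk}}\le\frac1\Lambda,\qquad\mathbb E\|\Delta_j\|_2\le2\lambda_{j+1}. \tag{B.7}$$
For the first bound, let $v_{kl}=\operatorname{Var}(W_{kl}\mid G)/(G_{kk}G_{ll})$. It is enough to show
$$\max_{k,l}v_{kl}\le\frac1{\gamma^2D},\qquad\max_k\sum_lv_{kl}\le\frac{3R}{\gamma^2}. \tag{B.8}$$
Indeed, $\log n\le RD$, so (A.2) then bounds the expectation by $C\sqrt R/\gamma$. This is at most $\eta/20$ when $C_0$ is large.

**Construction for part 1.** Identify the indices with the leaves of a complete $D$-ary tree of height $R$. Every internal node independently points to a uniformly random child. The *winner* of a node is the leaf reached by following the pointers from it, and a leaf is its own winner. Let $i^*$ be the winner of the root. Any other leaf has *level* $j$ if it wins its ancestor of height $j-1$ but not its ancestor of height $j$.

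For a leaf $k$ of level $j$, put $G_{kk}=\lambda_j$ and give $W_{kk}$ standard deviation $\tau_j$. For $k\ne l$, give $W_{kl}$ standard deviation $\tau_j$, where $j$ is the height of the lowest common ancestor of $k$ and $l$.

Obtain $A^{(j)}$ from $A^*$ by replacing the entry $(i^*,i^*)$ with $\lambda_j+\tau_jg_0$, where $g_0$ is an independent standard Gaussian. Let $u_j$ be the ancestor of $i^*$ at height $j$. Let $J_j$ consist of the winners of its $D$ children, and put $V_j=\{i^*\}$. Thus $n_j=D$.

The node $u_j$ is determined by the pointers above height $j$. Condition on all pointers except the one at $u_j$. That pointer selects $i^*$ uniformly from $J_j$. It does not affect the law of $A^{(j)}$: all members of $J_j$ have independent diagonal entries with mean $\lambda_j$ and standard deviation $\tau_j$, and the laws of the other entries do not involve it. This proves (a).

For (b), let $\mathcal H_j$ be generated by the pointers and $g_0$. Distinct members of $J_j$ have lowest common ancestor $u_j$, and all members other than $i^*$ have level $j$. So the required standard deviations equal $\tau_j$. Also $\mathbb E\|\Delta_j\|_2\le\lambda_{j+1}+\tau_{j+1}\le2\lambda_{j+1}$.

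Now let $u$ be any node of height $j$. Every leaf below $u$, other than its winner, has some level $i\le j$. At most $D^{j-i+1}$ of these leaves have level $i$. Hence
$$\sum_{\substack{l\text{ below }u\\ l\text{ not its winner}}}\frac1{G_{ll}}\le\sum_{i\le j}\frac{D^{j-i+1}}{\lambda_i}\le\frac{2D}{\lambda_j}. \tag{B.9}$$
At the root, this gives the second bound in (B.7).

It remains to check (B.8). If $k\ne l$ have their lowest common ancestor at height $j$, at least one of them does not win it. Then $G_{kk}G_{ll}\ge\lambda_j$, so $v_{kl}\le\tau_j^2/\lambda_j=1/(\gamma^2D)$. The diagonal entries satisfy the same bound.

Fix a row $k$, and let $u$ be its ancestor of height $j$. Consider the columns whose lowest common ancestor with $k$ is $u$.

- If $k$ wins $u$, then (B.9) bounds their contribution to $\sum_lv_{kl}$ by $2D\tau_j^2/\lambda_j=2/\gamma^2$.
- Otherwise $G_{kk}\ge\lambda_j$, and their contribution is at most $(\tau_j^2/\lambda_j)(1+2D/\lambda_j)\le2/\gamma^2$.

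Summing over $j$ and adding the diagonal entry proves (B.8). Finally, (B.6) gives
$$\lambda_1=(\gamma^4D)^{2^R-1}\Lambda^{2^R}\le(\gamma^4D\Lambda^2)^{2^R-1}. \tag{B.10}$$

**Construction for part 2.** Put $J_1=\{1,\dots,n\}$. Split $J_j$ into $D$ equal consecutive intervals, choose one uniformly as $V_j$, and set $J_{j+1}=V_j$. Then $n_j=D^{R-j+1}$, and $V_R$ is a single index $i^*$.

Let $G_{kk}=\lambda_j$ on $J_j\setminus V_j$. Give the entries of $W$ in $(J_j\times J_j)\setminus(V_j\times V_j)$ standard deviation $\tau_j$. Obtain $A^{(j)}$ from $A^*$ by replacing the $J_j\times J_j$ block with $\lambda_jI$. The index $i^*$ determines $G$ and $G'$, so only $2n$ multipliers occur.

Condition (a) holds because $A^{(j)}$ does not involve the choice of $V_j$. For (b), let $\mathcal H_j$ be generated by the index sets and the $V_j\times V_j$ block of $W$.

On $(J_j\times J_j)\setminus(V_j\times V_j)$ we have $v_{kl}\le\tau_j^2/\lambda_j=1/(\gamma^2n_j)$, which gives (B.8). Next,
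$$\sum_{k\ne i^*}\frac1{G_{kk}}\le\sum_j\frac{n_j}{\lambda_j}\le\frac{R}{\gamma^4\Lambda^2}\le\frac1\Lambda .$$
On $V_j$, the entries of $G$ lie in $[1,\lambda_{j+1}]$. Therefore
$$\|\Delta_j\|_2\le\lambda_{j+1}\big(1+\|G^{-1/2}WG^{-1/2}\|_2\big),$$
and (B.7) follows. Since $\sum_j2^{j-1}(R-j+1)=2^{R+1}-R-2$, recursion (B.6) gives
$$\lambda_1=\gamma^{4(2^R-1)}D^{2^{R+1}-R-2}\Lambda^{2^R}\le(\gamma^4D\Lambda^2)^{2^{R+1}-1}. \tag{B.11}$$

**End of the proof.** We have $3\gamma^4D\Lambda^2\le C(\beta,\Gamma)R^6N$. For small enough $c(\beta,\Gamma)$, the hypothesis on $N$ together with (B.10) or (B.11) therefore gives $3\lambda_1\le\kappa$. In both cases $n\le\lambda_1\le\kappa$.

By (B.7) and Markov's inequality, $-\eta G\preceq W\preceq\eta G$ with probability at least $0.95$. Since $G'\succeq G$, on this event $A^*\sim_\beta G$ and $A^{(R+1)}\sim_\beta G'$. Both matrices then lie between $\frac12I$ and $\frac\kappa2I$, and
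$$\chi(A^*)\ge\tfrac23\chi(G)\ge\tfrac23,\qquad\chi(A^{(R+1)})\le2\chi(G')\le\frac4\Lambda=\frac4{7\Gamma^2}.$$

Suppose that a learner as in the theorem exists. Extend it arbitrarily to all symmetric inputs, keeping the same budget. Its output is at least $2/(3\Gamma)$ with probability at least $\frac23-0.05$ on input $A^*$, and with probability at most $\frac13+0.05$ on input $A^{(R+1)}$. So the two output laws have total variation distance greater than $0.2$.

On the other hand, Lemma B.1, (B.6) and (B.7) bound this distance by
$$\frac{2R^2N}{D}+\frac{2R}{\gamma}\le0.1 .$$
This contradiction proves both parts. ∎
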